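# Decomposable positive extensions of partially defined Boolean functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a partially defined Boolean function has an extension that is positive and has a prescribed decomposition over given, possibly overlapping, sets of variables. The components of the decomposition need not be positive. Four basic decomposition schemes are known to be polynomially decidable when positive components are required. Without that requirement, one of them remains polynomial, one is coNP-complete, and two are NEXP-complete. The last two can be decided in time polynomial in the input size and doubly exponential in the number of shared variables. Under the Exponential Time Hypothesis the double exponential is unavoidable.

## 1. Introduction

Suppose that we have positive and negative examples of some phenomenon, and two hypotheses about it. The first is that the outcome is monotone in the attributes. The second is that certain groups of attributes act only through one binary "meta-attribute" each. We wish to know whether a single explanation of the data satisfies both hypotheses.

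Formally, a *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint sets of binary $n$-vectors. An *extension* is a Boolean function equal to 1 on $T$ and to 0 on $F$. A function $f$ is *positive* if $x\le y$ implies $f(x)\le f(y)$. Boros, Gurvich, Hammer, Ibaraki and Kogan [4] studied extensions of the form

$$f=g(S_0,h_1(S_1),\dots,h_k(S_k)),\tag{1}$$

where $S_0,\dots,S_k$ are given sets of variables, which may overlap. They treated monotonicity by requiring each of $g,h_1,\dots,h_k$ to be positive. They showed that this version is polynomial for four basic schemes, two of which are NP-complete for unrestricted extensions.

Our two hypotheses, however, require only that $f$ be positive. For disjoint sets this makes no difference, but a single shared variable can separate the two notions.

**Example 1.** Let $S_0=\{x_2,x_3\}$ and $S_1=\{x_1,x_3,x_4\}$, and let maj denote the majority of three bits. The positive function

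$$f=x_1x_2\vee x_2x_3\vee x_3x_4=\operatorname{maj}(x_2,\;x_3,\;\bar x_3x_1\vee x_3x_4)$$

has the form $g(S_0,h_1(S_1))$. Suppose that $g$ and $h_1$ were positive. Then $f(1100)>f(0100)$ would give $h_1(1,0,0)=1$, and $f(1010)<f(1011)$ would give $h_1(1,1,0)=0$, a contradiction.

The work of [4] was continued by Makino, Yano and Ibaraki [8], who settled open cases of positive schemes and considered Horn functions. Popova and Bioch [11] treated the positive scheme $g(S_0,h_1(S_1))$ for many-valued functions, and Ono, Makino and Ibaraki [9] studied the search for a suitable partition of the variables. Nondisjoint decompositions of completely specified monotone functions were considered by Bioch [2]. To our knowledge, the complexity of the extension problem in which only $f$ must be positive has not been studied.

In this paper we determine that complexity for every scheme. Both problems of [4] belong to NP, since it suffices to guess the values of the $h_i$ on the examples. Ours becomes NEXP-complete, although its input is still an explicit list of examples.

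## 2. Main results

Let $V$ be the set of variables, $n=|V|$ and $m=|T|+|F|$. We write $x[S]$ for the projection of a vector $x$ on $S\subseteq V$. A function *has scheme* (1) if it can be written in that form with arbitrary Boolean functions $g,h_1,\dots,h_k$. The set $S_0$ is omitted when it is empty. A *positive extension of scheme* (1) is an extension that is positive and has this scheme. The sets $S_i$ are part of the input.

**Theorem 1.** *Deciding whether a pdBf has a positive extension is*

(a) *polynomial for the scheme $f=g(h_1(S_1),h_2(S_2))$;*

(b) *coNP-complete for the scheme $f=g(S_0,h_1(S_1))$;*

(c) *NEXP-complete for the scheme $f=g(S_0,h_1(S_1),h_2(S_2))$;*

(d) *NEXP-complete for the scheme $f=g(h_1(S_1),h_2(S_2),h_3(S_3))$.*

All four schemes are polynomial when positive components are required [4, Theorem 2]. Since NP $\ne$ NEXP by the nondeterministic time hierarchy theorem, problems (c) and (d) are *unconditionally* outside NP. Every scheme with more components is NEXP-complete too, because the additional sets may be empty.

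The difficulty comes from the overlap of the sets. Let $\omega$ be the number of variables that belong to at least two of them.

**Theorem 2.** *Problems* (c) *and* (d) *can be solved in time $2^{O(\omega2^\omega)}(n+m)^{O(1)}$. In particular, they are polynomial if $\omega\le(1-\varepsilon)\log_2\log_2(n+m)$ for a fixed $\varepsilon>0$. Unless the Exponential Time Hypothesis fails, neither can be solved in time $2^{2^{o(\omega)}}(n+m)^{O(1)}$.*

## 3. Basic notations and observations

We identify binary vectors with sets when convenient. We assume that every variable lies in some $S_i$. Otherwise we project the examples, and reject if a true and a false example then coincide.

Let $C$ be the set of variables lying in at least two of the sets, and put $A_i=S_i\setminus C$. A vector is written $(c,a_0,\dots,a_k)$, with $c\in\{0,1\}^C$ and $a_i\in\{0,1\}^{A_i}$.

**Proposition 1.** *Let $f$ be a positive function of scheme* (1)*, with $A_1,\dots,A_k$ nonempty. The $h_i$ can be chosen so that, for every $s\in\{0,1\}^{S_i\cap C}$,*

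$$h_i(s,\cdot)=\pi_{i,s}\circ\eta_{i,s},$$

*where $\eta_{i,s}$ is a nonconstant positive function of $a_i$ and $\pi_{i,s}$ maps $\{0,1\}$ to $\{0,1\}$.*

**Proof.** Fix $i$ and $s$. If $f$ does not depend on $a_i$ when $c[S_i\cap C]=s$, replace $h_i(s,\cdot)$ by the constant $h_i(s,\mathbf 0)$. This leaves $f$ unchanged, and we take $\pi_{i,s}$ constant. Otherwise some assignment to the variables outside $A_i$, consistent with $s$, turns $f$ into a nonconstant positive function $\eta$ of $a_i$. Only $h_i$ depends on $a_i$, so $h_i(s,\cdot)$ is $\eta$ or $\bar\eta$. □

We abbreviate $\eta_{i,c[S_i\cap C]}$ to $\eta_{i,c}$, and likewise for $\pi$. Put $G_{c,p}(a_0)=f(c,a_0,p_1\mathbf 1,\dots,p_k\mathbf 1)$ for $p\in\{0,1\}^k$. Proposition 1 gives

$$f(c,a_0,\dots,a_k)=G_{c,p}(a_0),\qquad p=(\eta_{1,c}(a_1),\dots,\eta_{k,c}(a_k)).\tag{2}$$

For $C=\emptyset$ this is the familiar fact that a disjoint decomposition of a positive function can be given positive components.

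**Proposition 2.** *A pdBf has a positive extension of the form $h_1(S_1)\wedge\dots\wedge h_k(S_k)$ if and only if there is no $y\in F$ such that, for every $i$, some $x\in T$ satisfies $x[S_i]\le y[S_i]$. The dual statement holds for disjunctions.*

**Proof.** Let $f$ be such an extension, and obtain $f_i$ from $f$ by setting the variables outside $S_i$ to 1. Then $f\le f_i\le h_i$, so $f=\bigwedge_i f_i$. A vector $y$ as in the statement would have $f_i(y)=1$ for all $i$, which is impossible. Conversely, if there is no such $y$, let $h_i(v)=1$ exactly when $x[S_i]\le v$ for some $x\in T$. □

## 4. Scheme $f=g(h_1(S_1),h_2(S_2))$

**Proposition 3.** *Every positive function of this scheme is a conjunction or a disjunction of two positive functions, on $S_1$ and $S_2$ respectively.*

**Proof.** After changing $h_1$ and $h_2$ we may assume that $g$ is conjunction, disjunction or exclusive-or. The first two cases are covered by the proof of Proposition 2.

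Let $f=h_1\oplus h_2$ and fix $c$. If neither $h_1(c,\cdot)$ nor $h_2(c,\cdot)$ were constant, both $h_1(c,\cdot)$ and its complement would be subfunctions of $f$. They cannot both be positive. Thus $f(c,\cdot,\cdot)$ depends on at most one of $a_1,a_2$, and hence $f(c,a_1,a_2)=f(c,a_1,\mathbf 1)\wedge f(c,\mathbf 1,a_2)$. □

Propositions 2 and 3 prove Theorem 1(a).

## 5. Scheme $f=g(S_0,h_1(S_1))$

Put $A=A_0$ and $B=A_1$, and write vectors as $(a,c,b)$. A *link* is a pair $(x,y)\in T\times F$ with $x[S_0]\le y[S_0]$. A *ladder* is a nonempty sequence of links $(x^1,y^1),\dots,(x^r,y^r)$ such that

$$x^i[C]\le y^j[C]\qquad\text{whenever } i\le j+1.$$

The ladder is *closed* if $x^1[B]\le y^r[B]$.

**Proposition 4.** *A pdBf has a positive extension of scheme $f=g(S_0,h_1(S_1))$ if and only if it has no closed ladder.*

**Proof.** Let $f$ be such an extension, and call $f(a,c,\cdot)$ the *row* $(a,c)$. A nonconstant row equals $h_1(c,\cdot)$ or its complement, and only one of these can be positive. So all nonconstant rows with a given $c$ are the same function $\eta_c$.

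Let $(x,y)$ be a link and $x[C]\le c\le y[C]$. The row $(x[A],c)$ has value 1 at $x[B]$ and 0 at $y[B]$, so it equals $\eta_c$. In particular, $\eta_c$ is nondecreasing in $c$ on this interval.

Given a ladder, put $c^i=x^1[C]\vee\dots\vee x^i[C]$. The interval of the $i$th link contains $c^i$, and also $c^{i+1}$ if $i<r$. Hence $\eta_{c^1}\le\dots\le\eta_{c^r}$. Since $\eta_{c^1}(x^1[B])=1$ and $\eta_{c^r}(y^r[B])=0$, the ladder is not closed.

Conversely, suppose that there is no closed ladder. Say that a ladder *reaches* $c$ if $x^i[C]\le c\le y^r[C]$ for all $i$. The definitions give the following fact.

$(*)$ If a ladder reaches $c$ and a link $(x,y)$ satisfies $x[C]\le c\le c'\le y[C]$, then appending this link gives a ladder that reaches $c'$.

Let $h_1(c,b)=1$ exactly when some ladder with $x^1[B]\le b$ reaches $c$. Define the rows of $f$ as follows.

- The row $(a,c)$ is 0 if no $x\in T$ has $x[S_0]\le(a,c)$.
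- Otherwise, it is 1 if no $y\in F$ has $(a,c)\le y[S_0]$.
- The remaining rows, which we call *active*, equal $h_1(c,\cdot)$.

The rows of the first kind form a down-set and those of the second kind an up-set. If $(a,c)\le(a',c')$ are both active, there is a link with $x[S_0]\le(a,c)\le(a',c')\le y[S_0]$. Then $h_1(c,\cdot)\le h_1(c',\cdot)$ by $(*)$. Thus $f$ is positive.

If the row of $x\in T$ is active, some link $(x,y)$ is by itself a ladder reaching $x[C]$. Hence $f(x)=1$ for all $x\in T$. If $f(y)=1$ for some $y\in F$, the row of $y$ is active. Appending a link $(x,y)$ to a ladder witnessing $h_1(y[C],y[B])=1$ then gives a closed ladder by $(*)$, a contradiction. □

**Proposition 5.** *Deciding whether a pdBf has a positive extension of scheme $f=g(S_0,h_1(S_1))$ is coNP-complete.*

**Proof.** If a link occurs twice in a closed ladder, we may delete everything after its first occurrence up to and including its second. So a shortest closed ladder has at most $m^2$ links, and the problem is in coNP.

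For hardness we use the idea behind the path problem with forbidden pairs [6]. Take a CNF with $s\ge2$ clauses. Let $A$ have one variable for each occurrence $e=(j,\lambda)$ of a literal $\lambda$ in clause $j$. Let $C$ consist of the set $\Lambda$ of all literals, regarded as distinct variables, and of $t_1,\dots,t_s$. Let $|B|=2$. For each occurrence $e$ take a true example $x_e$ and a false example $y_e$:

| | on $A$ | on $C$ | on $B$ |
|---|---|---|---|
| $x_e$ | $\{e\}$ | $\{\lambda,t_1,\dots,t_{j-1}\}$ | $10$ if $j=1$, otherwise $11$ |
| $y_e$ | $\{e\}$ | $(\Lambda\setminus\{\bar\lambda\})\cup\{t_1,\dots,t_j\}$ | $10$ if $j=s$, otherwise $00$ |

The links are exactly the pairs $(x_e,y_e)$. A sequence $(j_1,\lambda_1),\dots,(j_r,\lambda_r)$ gives a ladder exactly when no two of its literals are complementary and $j_i\le j_{i'}+1$ for $i\le i'+1$. The ladder is closed exactly when $j_1=1$ and $j_r=s$.

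A closed ladder therefore visits every clause and yields a satisfying assignment. Conversely, a satisfying assignment yields a closed ladder with $j_i=i$. □

## 6. Schemes $f=g(S_0,h_1(S_1),h_2(S_2))$ and $f=g(h_1(S_1),h_2(S_2),h_3(S_3))$

Both problems are in NEXP, since we can guess and check the truth tables of the components. One reduction will prove both hardness results. It rests on the observation that a positive function can pass from the form $h_1\wedge h_2$ to the form $h_1\vee h_2$ while one of $h_1,h_2$ decreases. This gives a choice, which can be made at exponentially many points.

### 6.1. Rule systems

We start from a two-player form of tiling, in the spirit of Peterson and Reif [10]. A *rule system* consists of an integer $N\ge1$, a set $D$ with $|D|\ge2$, and a list of *rules* $(d,d',\Phi)$. Here $d,d'\in D$, and $\Phi(u,v)$ is a CNF in $u,v\in\{0,1\}^N$. A *solution* is a pair of maps $\alpha,\beta:\{0,1\}^N\to D$ such that, for every rule,

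$$\Phi(u,v)=1\quad\Longrightarrow\quad(\alpha(u),\beta(v))\ne(d,d').$$

**Proposition 6.** *Solvability of rule systems, with $N$ in unary, is NEXP-hard.*

**Proof.** The following tiling problem is NEXP-complete; see [3, Section 6.1]. Given a set $D$, relations $H_1,H_2\subseteq D^2$ and a word $w_0\dots w_{r-1}$ over $D$, decide whether there is a map $\tau:\mathbb Z_{2^r}^2\to D$ such that $\tau(j,0)=w_j$ for $j<r$, and $(\tau(u),\tau(u+e_i))\in H_i$ for all $u$ and $i=1,2$. Here $e_1,e_2$ are the unit vectors, and we may assume $|D|\ge2$.

Put $N=2r$ and take the rules

- $(d,d',\ u=v)$ for $d\ne d'$;
- $(d,d',\ v=u+e_i)$ for $(d,d')\notin H_i$;
- $(d,d,\ u=v=(j,0))$ for $j<r$ and $d\ne w_j$.

These conditions have CNFs of size $O(r)$. Indeed, $y=x+1\pmod{2^r}$ holds exactly when the binary digits satisfy $y_0\ne x_0$ and $y_{i+1}\oplus x_{i+1}=x_i\bar y_i$ for $i<r-1$. The solutions are the pairs $(\tau,\tau)$ with $\tau$ a tiling. □

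### 6.2. Two inequalities between positive functions

Given a rule system, let $Z$ consist of one variable for each rule and one for each of the $4N$ literals of $u$ and $v$. For a value of $u$, let $[u]\subseteq Z$ be the set of its $N$ true literals, and define $[v]$ likewise. Put $K=D\times\{1,2\}$. We define positive functions of $z\subseteq Z$ as follows.

- $L(z)=1$ if $z$ contains some $[u]$ or some $[v]$. This is a positive CNF with the $N^2$ clauses $u_i\vee\bar u_i\vee v_j\vee\bar v_j$, in which the four literals are distinct variables of $Z$.
- $U(z)=1$ if $z$ contains two complementary literals, or two rules, or a rule together with the negations of all literals of one of its clauses. This is a positive DNF of polynomial size.
- $P_{d,1}(z)=1$ if $z$ contains a rule whose first entry is not $d$.
- $Q_{d,1}(z)=1$ if $z$ contains a rule or a literal of $u$.
- $P_{d,2}$ and $Q_{d,2}$ are defined in the same way, using second entries and literals of $v$.

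Note that $P_\kappa\le Q_\kappa$ for every $\kappa\in K$.

**Proposition 7.** *The rule system is solvable if and only if there are positive functions $\varphi_\kappa$, $\kappa\in K$, with*

$$P_\kappa\le\varphi_\kappa\le Q_\kappa,\qquad L\le\bigvee_\kappa\varphi_\kappa,\qquad\bigwedge_\kappa\varphi_\kappa\le U.\tag{3}$$

**Proof.** Given a solution, let $\varphi_{d,1}(z)=1$ if $P_{d,1}(z)=1$ or $z\supseteq[u]$ for some $u$ with $\alpha(u)=d$. Define $\varphi_{d,2}$ from $\beta$ in the same way. Only the last inequality of (3) needs proof.

Suppose that $U(z)=0$ and all $\varphi_\kappa(z)=1$. Then $z$ contains at most one set $[u]$. Since $|D|\ge2$, it must contain a rule, and it contains exactly one, say $(d,d',\Phi)$. From $\varphi_{d,1}(z)=\varphi_{d',2}(z)=1$ we get $z\supseteq[u]\cup[v]$ with $\alpha(u)=d$ and $\beta(v)=d'$. Hence $(u,v)$ falsifies a clause of $\Phi$. This gives $U(z)=1$, a contradiction.

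Conversely, assume (3). We have $L([u])=1$ and $Q_{d,2}([u])=0$ for all $d$. So we can choose $\alpha(u)$ with $\varphi_{\alpha(u),1}([u])=1$. Choose $\beta(v)$ similarly. If a rule $\rho$ were violated at $(u,v)$, the set $z=[u]\cup[v]\cup\{\rho\}$ would have $U(z)=0$ and $\varphi_\kappa(z)=1$ for all $\kappa$. □

### 6.3. A grid of local inequalities

Write $L=L_1\wedge\dots\wedge L_p$ and $U=U_1\vee\dots\vee U_q$, where each $L_r$ and $U_r$ is available both as a positive DNF and as a positive CNF. For Theorem 1 they are the clauses of $L$ and the terms of $U$.

Consider a grid with two columns $j=0,1$ and $\ell=p+|K|+q$ rows $i=0,\dots,\ell-1$. The first $p$ rows correspond to the $L_r$, the next $|K|$ rows to the elements of $K$, and the last $q$ rows to the $U_r$. Each cell carries four unknown positive functions $X^-_{ij},X^+_{ij},Y^-_{ij},Y^+_{ij}$ of $z$, subject to

$$X^-_{ij}\wedge Y^-_{ij}\le X^+_{ij}\vee Y^+_{ij},\tag{4}$$

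$$X^+_{i0}\le X^-_{i1},\qquad Y^+_{ij}\le Y^-_{i+1,j}\quad(i<\ell-1\text{ in the second inequality}).\tag{5}$$

They are also subject to *bounds*. These are $Y^-_{0j}=1$, $Y^+_{\ell-1,j}=0$, and the entries of the following table, where $[P,Q]$ means "between $P$ and $Q$".

| row | $X^-_{i0}$ | $X^+_{i0}$ | $X^-_{i1}$ | $X^+_{i1}$ |
|---|---|---|---|---|
| $L_r$ | $L_r$ | $0$ | $1$ | $0$ |
| $\kappa$ | $1$ | $[P_\kappa,Q_\kappa]$ | $[P_\kappa,Q_\kappa]$ | $0$ |
| $U_r$ | $1$ | $0$ | $1$ | $U_r$ |

All other unknowns have the trivial bounds $[0,1]$.

**Proposition 8.** *The grid has a solution if and only if* (3) *has one.*

**Proof.** In a solution of the grid, each column satisfies

$$\bigwedge_iX^-_{ij}\le\bigvee_iX^+_{ij}.\tag{6}$$

Indeed, at a point $z$ violating (6), conditions (4) and (5) would propagate the value 1 from $Y^-_{0j}$ to $Y^+_{\ell-1,j}$. Let $\varphi_\kappa$ be the function $X^+_{i0}$ in the row of $\kappa$. Then (5) and (6) give (3).

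Conversely, given (3), put $X^+_{i0}=X^-_{i1}=\varphi_\kappa$ in the row of $\kappa$. This determines all the $X$'s, and (6) holds. Fix a column $j$, and let $s=p$ if $j=0$ and $s=p+|K|$ if $j=1$. Then $X^+_{ij}=0$ for $i<s$, and $X^-_{ij}=1$ for $i\ge s$. Put

$$W_i=\bigwedge_{r<i}X^-_{rj}\quad(0\le i\le s),\qquad W_i=\bigvee_{r\ge i}X^+_{rj}\quad(s<i\le\ell),$$

and let $Y^-_{ij}=W_i$ and $Y^+_{ij}=W_{i+1}$. We have $W_0=1$ and $W_\ell=0$. Condition (4) is (6) for $i=s$, and is immediate for the other rows. □

### 6.4. Construction of the pdBf

Order $\Gamma=\{0,\dots,\ell-1\}\times\{0,1\}\times\{0,\dots,\ell+1\}$ componentwise. Represent the cell $(i,j)$ by the two points

$$t^-_{ij}=(i,j,i+j),\qquad t^+_{ij}=(i,j,i+j+1).$$

Call $\{t^+_{i0},t^-_{i1}\}$ a *horizontal edge* and $\{t^+_{ij},t^-_{i+1,j}\}$ a *vertical edge*. The two points of a horizontal edge differ only in the second coordinate, and those of a vertical edge only in the first. We use two families of intervals of $\Gamma$:

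- $\mathcal I$ consists of the planes $I_i=\{t:t_1=i\}$ and the vertical edges;
- $\mathcal J$ consists of the planes $J_j=\{t:t_2=j\}$ and the horizontal edges.

The variables of the pdBf are:

- the variables $z$;
- three blocks of $\ell-1$, $1$ and $\ell+1$ variables, whose numbers of ones form a point $t\in\Gamma$;
- a vector $\mu$ indexed by $\mathcal I$, and a vector $\nu$ indexed by $\mathcal J$;
- two pairs $a=(a_1,a_2)$ and $b=(b_1,b_2)$.

The sets of the scheme are

$$S_0=(\mu,\nu,t,z),\qquad S_1=(\mu,t,z,a),\qquad S_2=(\nu,t,z,b).$$

Let $f[I,J,t;a,b]$ be the function of $z$ obtained from $f$ by fixing $a$ and $b$, setting $\mu$ and $\nu$ to the unit vectors of $I$ and $J$, and giving the three blocks $t_1,t_2,t_3$ leading ones.

Let $P\le Q$ be a positive DNF and a positive CNF. For positive $f$, a requirement $P\le f[I,J,t;a,b]\le Q$ can be expressed by examples. We take a true example at the minimal true point of each term of $P$, and a false example at the maximal false point of each clause of $Q$. Let $(T,F)$ express the following requirements, in which an unknown of the grid stands for its bounds.

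| $I,J,t$ | $(a,b)$ with value 1 | $(a,b)$ with value 0 | $(a,b)$ with bounds |
|---|---|---|---|
| $I_i,J_j,t^-_{ij}$ | $(11,11)$ | $(00,11)$, $(11,00)$ | $(01,11)$: $X^-_{ij}$; $(11,01)$: $Y^-_{ij}$ |
| $I_i,J_j,t^+_{ij}$ | $(11,00)$, $(00,11)$ | $(00,00)$ | $(01,00)$: $X^+_{ij}$; $(00,01)$: $Y^+_{ij}$ |
| $I_i$, a horizontal edge $J\subseteq I_i$, $t\in J$ | $(11,11)$ | $(00,11)$ | |
| a vertical edge $I\subseteq J_j$, $J_j$, $t\in I$ | $(11,11)$ | $(11,00)$ | |

No subfunction receives two requirements, so $T$ and $F$ are disjoint. There are $|Z|+O(\ell)$ variables, and the number of examples is polynomial in the size of the grid with its bounds.

**Proposition 9.** *If $(T,F)$ has a positive extension of scheme $f=g(S_0,h_1(S_1),h_2(S_2))$, then the grid has a solution.*

**Proof.** For $I\in\mathcal I$ and $t\in\Gamma$, define a function $\xi(I,t)$ of $z$. It is 1 exactly where $h_1$, at $(I,t,z)$, takes the same value for $a=01$ and $a=11$. We claim that, at each $z$ and for all $J$ and $b$,

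$$f[I,J,t;01,b]=f[I,J,t;\xi\xi,b],\qquad\text{where }\xi=\xi(I,t)(z).\tag{7}$$

This is clear if $\xi=1$. If $\xi=0$, the value of $h_1$ at $00$ equals its value at $01$ or its value at $11$. In the first case (7) is again clear. In the second case $f$ has equal values at $a=00$ and $a=11$, and (7) follows from positivity. Define $\zeta(J,t)$ from $h_2$ in the same way. It satisfies the analogue of (7) for $b$.

Put $X^\pm_{ij}=\xi(I_i,t^\pm_{ij})$ and $Y^\pm_{ij}=\zeta(J_j,t^\pm_{ij})$. By (7) and the constant requirements, these functions equal the corresponding subfunctions of $f$ in the last column of the table. So they are positive and satisfy their bounds.

Applying (7) and its analogue in turn gives

$$f[I_i,J_j,t^-_{ij};01,01]=X^-_{ij}\wedge Y^-_{ij},\qquad f[I_i,J_j,t^+_{ij};01,01]=X^+_{ij}\vee Y^+_{ij}.$$

Since $t^-_{ij}\le t^+_{ij}$ and $f$ is positive, (4) follows.

At both points $t$ of a horizontal edge $J\subseteq I_i$ we have $f[I_i,J,t;01,11]=\xi(I_i,t)$. Hence $X^+_{i0}\le X^-_{i1}$. The vertical edges give the other half of (5). □

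**Proposition 10.** *If the grid has a solution, then $(T,F)$ has a positive extension of the form*

$$f=\operatorname{maj}(h_0(S_0),h_1(S_1),h_2(S_2)).$$

**Proof.** For an interval $I$ of $\Gamma$, put

$$\sigma_I(t)=\begin{cases}1,& t\not\le\max I,\\ \tfrac12,& t\in I,\\ 0,&\text{otherwise.}\end{cases}$$

This function is nondecreasing in $t$. Let $\sigma(\mu,t)$ be $0$ if $\mu=\mathbf 0$, be $\sigma_I(t)$ if $\mu$ is the unit vector of $I$, and be $1$ if $\mu$ has at least two ones. Define $\sigma'(\nu,t)$ in the same way. Both are nondecreasing in all their arguments. If $\sigma=\frac12$, then $\mu$ names some $I\in\mathcal I$ containing $t$. Likewise, if $\sigma'=\frac12$, then $\nu$ names some $J\in\mathcal J$ containing $t$.

For $t=(i,j,t_3)\in I$, define $X(I,t)=0$ if $I$ is an edge. If $I$ is a plane, let $X(I,t)$ be $X^-_{ij}$ for $t_3\le i+j$ and $X^+_{ij}$ for $t_3>i+j$. Define $Y(J,t)$ likewise from the $Y^\pm_{ij}$. Put

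$$h_1=\begin{cases}\sigma,&\sigma\ne\frac12,\\ \operatorname{maj}(a_1,a_2,X(I,t)),&\sigma=\frac12,\end{cases}\qquad h_2=\begin{cases}\sigma',&\sigma'\ne\frac12,\\ \operatorname{maj}(b_1,b_2,Y(J,t)),&\sigma'=\frac12.\end{cases}$$

Let $h_0=1$ in exactly two cases:

- $\sigma+\sigma'>1$;
- $\sigma=\sigma'=\frac12$, both $I$ and $J$ are planes, and $t_3>t_1+t_2$.

Each $h_r$ depends only on $S_r$. In the second line of the table of requirements $f=h_1\vee h_2$, and in the other three lines $f=h_1\wedge h_2$. Substitution shows that all the requirements hold.

It remains to prove that $f$ is positive. We have $f=0$ if $\min(\sigma,\sigma')=0$, and $f=1$ if $\sigma+\sigma'>1$. So if $w\le w'$ with $f(w)=1$ and $f(w')=0$, then $\sigma=\sigma'=\frac12$ at both vectors. They therefore name the same $I$ and $J$, and their points $t\le t'$ lie in $I\cap J$. For fixed $I,J,t$ the function $f$ is positive in $(z,a,b)$. Thus it suffices to prove

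$$f[I,J,t;a,b]\le f[I,J,t';a,b]\qquad\text{for }t<t'\text{ in }I\cap J.$$

A horizontal and a vertical edge share at most one point, so there are three cases.

*Case* (i): $I=I_i$ and $J$ is a horizontal edge. Then $t=t^+_{i0}$ and $t'=t^-_{i1}$. On this edge $f=\operatorname{maj}(a_1,a_2,X(I,t))\wedge b_1b_2$, and (5) applies.

*Case* (ii): $I$ is a vertical edge and $J$ is a plane. This is symmetric to case (i).

*Case* (iii): $I=I_i$ and $J=J_j$. Along $I\cap J$ the subfunction changes only when $t_3$ passes from $i+j$ to $i+j+1$. We need

$$\operatorname{maj}(a_1,a_2,X^-_{ij})\wedge\operatorname{maj}(b_1,b_2,Y^-_{ij})\le\operatorname{maj}(a_1,a_2,X^+_{ij})\vee\operatorname{maj}(b_1,b_2,Y^+_{ij}).$$

The left side is 0 if $a$ or $b$ is $00$. The right side is 1 if $a$ or $b$ is $11$. In the remaining case the inequality is (4). □

A function of the form in Proposition 10 has scheme $g(S_0,h_1(S_1),h_2(S_2))$, as does every function $g(h_0(S_0),h_1(S_1),h_2(S_2))$. So, by Propositions 7–10, the rule system is solvable exactly when $(T,F)$ has a positive extension of either scheme. With Proposition 6 we obtain parts (c) and (d) of Theorem 1:

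**Proposition 11.** *Both problems are NEXP-complete, even if one of the sets contains all but four of the variables.*

## 7. Tractable cases: few shared variables

**Proposition 12.** *Problems* (c) *and* (d) *can be solved in time $2^{O(\omega2^\omega)}(n+m)^{O(1)}$.*

**Proof.** We may assume that $A_1,\dots,A_k$ are nonempty, by adding variables that are 0 in all examples. For every pair $c<c'$ in $\{0,1\}^C$ differing in one coordinate, guess a set $\Delta(c,c')\subseteq\{1,\dots,k\}$. For each guess we look for positive functions $\eta_{i,s}$ and $G_{c,p}$ such that:

(i) $G_{c,p}\le G_{c,p'}$ for $p\le p'$;

(ii) $\eta_{i,c}\le\eta_{i,c'}$ for $i\notin\Delta(c,c')$;

(iii) $G_{c,p}\le G_{c',p'}$ whenever $p_i\le p'_i$ for all $i\notin\Delta(c,c')$;

(iv) the function $f$ defined by (2) agrees with the examples.

Conditions (i)–(iii) make $f$ positive. Conversely, take a positive extension in the form (2), and let $\Delta(c,c')$ consist of the $i$ with $\eta_{i,c}\not\le\eta_{i,c'}$. Only (iii) needs checking. For $i\in\Delta(c,c')$ choose $a_i$ with $\eta_{i,c}(a_i)=1$ and $\eta_{i,c'}(a_i)=0$. For the other $i\geq 1$ put $a_i=p_i\mathbf 1$. Then

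$$G_{c,p}(a_0)\le f(c,a_0,\dots,a_k)\le f(c',a_0,\dots,a_k)\le G_{c',p'}(a_0).$$

It suffices to determine the unknown functions on the projections of the examples. Indeed, we can extend each to an arbitrary point by taking its maximum over the projections below that point, or 0 if there are none. This preserves (i)–(iii). We thus have $2^{O(\omega)}m$ Boolean unknowns, on which positivity and (i)–(iii) are implications. It remains to make (iv) quadratic.

*Scheme* (c). We first apply the preprocessing of [4, Section 12]. Delete every true example that belongs to no link, in the sense of Section 5, and then every such false example. The answer is unchanged. A deleted true example $x$ is restored by setting $f=1$ wherever the projection on $S_0$ is at least $x[S_0]$, which preserves positivity, the scheme and the false examples. False examples are restored dually.

For a true example, with the arguments suppressed, (iv) reads

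$$G_{11}\wedge(\eta_1\vee G_{01})\wedge(\eta_2\vee G_{10})\wedge(\eta_1\vee\eta_2\vee G_{00}).$$

Since the example belongs to a link, $G_{00}=0$ at this example in every solution. So the last clause can be replaced by $\eta_1\vee\eta_2$. False examples are dual.

*Scheme* (d). If $g$ has exactly one true point or exactly one false point, use Proposition 2. For every other $g$, guess also the maps $\pi_{i,s}$ of Proposition 1. They determine the constants

$$G_{c,p}=g(\pi_{1,c}(p_1),\pi_{2,c}(p_2),\pi_{3,c}(p_3)).$$

Discard the guesses that violate (i) or (iii). Each function $p\mapsto G_{c,p}$ is then positive, and is neither $p_1p_2p_3$ nor $p_1\vee p_2\vee p_3$. Hence it has both a quadratic CNF and a quadratic DNF, and (iv) is quadratic.

In both cases a solution gives a positive extension of the required scheme. There are $2^{O(\omega2^\omega)}$ guesses, up to a constant factor, and each leaves a 2-SAT instance, which is solvable in linear time [1]. □

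**Proposition 13.** *Under the Exponential Time Hypothesis, neither* (c) *nor* (d) *can be solved in time $2^{2^{o(\omega)}}(n+m)^{O(1)}$.*

**Proof.** The hypothesis implies that 3-colorability of graphs on $M$ vertices cannot be decided in time $2^{o(M)}$ [7]. By adding isolated vertices, assume that the vertex set is $\{0,1\}^N$ with $2^N<2M$. Take $|D|=3$, the six rules $(d,d',\ u=v)$ with $d\ne d'$, and the three rules $(d,d,\ u\text{ is adjacent to }v)$. This system is solvable exactly when the graph is 3-colorable.

Here $|Z|=4N+9$. So the CNFs of the rules, and the DNFs and CNFs of $L$ and $U$, can be written out in time $2^{O(N)}$. We may therefore take $p=q=1$ in Section 6.3, which gives $\ell=8$. The resulting pdBf has $\omega\le n=4N+O(1)$ and is constructed in time $2^{O(N)}$. An algorithm with the stated running time would decide 3-colorability in time $2^{o(M)}$. □

Propositions 12 and 13 prove Theorem 2.

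## 8. Conclusions

Table 1 compares the problem studied here with the two problems of [4].

**Table 1.** Summary of results

| Scheme | Arbitrary extension [4] | Positive components [4] | Positive extension |
|---|---|---|---|
| $g(h_1(S_1),h_2(S_2))$ | P | P | P |
| $g(S_0,h_1(S_1))$ | P | P | coNP-complete |
| $g(S_0,h_1(S_1),h_2(S_2))$ | NP-complete | P | NEXP-complete |
| $g(h_1(S_1),h_2(S_2),h_3(S_3))$ | NP-complete | P | NEXP-complete |

Section 6 also shows that the last problem remains NEXP-complete when $g$ is fixed to be the majority function, whereas it is polynomial for a conjunction. We do not know its complexity for other fixed outer functions, such as $h_1\vee h_2h_3$ or $h_1\oplus h_2\oplus h_3$. The distinction between restricting an extension and restricting its components can also be studied for the other classes of functions described in [5].
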